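# Linear Time-Invariant Gradient Tracking: The Price of Stability on Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unified gradient tracking (UGT) admits asymmetric weight matrices, but its proven parameter range shrinks with the spectral gap. We determine how much of this dependence is necessary. Consider any linear time-invariant gossip method, with arbitrary memory, that stays bounded on all doubly stochastic networks of gap at least $\delta$. We ask how fast it can be on networks of gap at least $\gamma$, where $\delta\le\gamma\le1/4$. For smooth convex local functions whose average has a known, fixed condition number $\kappa\ge2$, the optimal asymptotic cost is $\Theta((\delta\gamma)^{-1/2})$ communication rounds per digit, and a new tuning of UGT attains it. If boundedness is required for every condition number, the optimal cost at condition number $2\le\kappa\le(\gamma/\delta)^2$ is $\Theta((\kappa^2/(\delta^2\gamma))^{1/3})$, and a method with one more tracking variable attains it. In both cases the slowdown already occurs for two agents with symmetric weights.

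## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^m}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{P1}$$
where agent $i$ holds the $L$-smooth function $f_i$, the average $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The agents communicate over a digraph by multiplying with a doubly stochastic matrix $W$, whose *gap* is $1-\|W-\frac1n\mathbf 1\mathbf 1^\top\|$.

Li and Su [1] place DIGing, EXTRA, exact diffusion and NIDS in one family, UGT, and analyze it without assuming that $W$ is symmetric. To cover all matrices of gap at least $\delta$, their theorems take the step-size $\alpha L$ and the parameter $\beta$ of order at most $\delta^2$. The resulting method is slow even when the actual network is well connected. Symmetric weights require no such caution. For convex $f_i$, NIDS converges on every connected undirected network with one fixed step-size, and for $\mu$-strongly convex $f_i$ it needs $O(\kappa+1/\gamma)$ rounds per digit when the gap is $\gamma$ [2]. Adapting the closely related exact diffusion to complex spectra is raised as an open direction in [3].

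This leads to the following question: *if a method must remain stable on all digraphs of gap at least $\delta$, how fast can it be on a network of gap $\gamma\gg\delta$?*

The lower bounds we know of do not address this question, because they involve only the network on which speed is measured. They include the orders $\sqrt{\kappa/\gamma}$ for undirected graphs [4] and $\sqrt\kappa/\gamma$ for time-varying graphs [5], bounds for nonconvex problems on digraphs [6], and bounds for linear methods [7]. The exact rates in [8] concern two specific methods with symmetric weights. The closest phenomenon is the scale fragility of Tegling, Bamieh and Sandberg [9]: standard second-order consensus with fixed gains loses stability on large directed rings. That result concerns a particular controller structure, whereas ours allows arbitrary linear time-invariant dynamics and gives the optimal trade-off.

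For $\delta\le\gamma\le1/4$ and $\kappa\ge2$, the contributions are as follows.

1. We prove lower bounds for all linear time-invariant gossip methods, independent of memory and message size. For fixed $\kappa$ and $\gamma$, the cost grows at least as $\delta^{-1/2}$, $\delta^{-2/3}$ or $\delta^{-1}$, according to the class on which stability is required (Table I).
2. For convex $f_i$ and known $\mu$, UGT attains the optimal dependence on both gaps. The tuning uses two different weight matrices and a value of $\beta$ far outside the range of [1].
3. When stability is required for convex $f_i$ and every $\mu>0$, a double tracking method is optimal in $\kappa$, $\delta$ and $\gamma$ simultaneously, provided $\kappa\le(\gamma/\delta)^2$.

*Notations:* Let $J=\frac1n\mathbf 1\mathbf 1^\top$. Matrices act blockwise on stacked vectors $\mathbf x=(x_1,\dots,x_n)$. We write $\bar{\mathbf x}=J\mathbf x$, $\hat{\mathbf x}=\mathbf x-\bar{\mathbf x}$ and $f(\mathbf x)=\sum_if_i(x_i)$. The vector $\mathbf x^*$ stacks $n$ copies of the solution of (P1).

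## II. Linear Tracking Methods

A *linear method* with $r\ge1$ communication rounds per iteration is a recursion
$$\mathbf x^k=-\sum_{t=1}^kP_t(W)\nabla f(\mathbf x^{k-t}),\qquad k\ge0,\tag{1}$$
where $P_t$ is a real polynomial of degree at most $rt$. The polynomials may depend on $L,\mu,\delta,\gamma$, but not on the particular network or functions. Any recursion with constant coefficients and zero initial state, built from one gradient evaluation and $r$ rounds of multiplications by $W$ per step, has this form. The number of stored or transmitted vectors is unrestricted.

An example is CTA-UGT [1], when $W_1$ and $W_2$ are polynomials in $W$:
$$\begin{aligned}\mathbf x^{k+1}&=W_1\mathbf x^k-\mathbf g^k,\\ \mathbf g^{k+1}&=W_2\mathbf g^k+\beta(I-W_2)W_1\mathbf x^k+\alpha\big(\nabla f(\mathbf x^{k+1})-\nabla f(\mathbf x^k)\big),\end{aligned}\tag{2}$$
with $\mathbf x^0=0$ and $\mathbf g^0=\alpha\nabla f(0)$. We will take
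$$W_1=\tilde W:=\tfrac12(I+W),\qquad W_2=(1-\varepsilon)I+\varepsilon\tilde W,\tag{3}$$
so that $r\le2$.

Our second method starts from the observation in [1] that the agents should track the average of $\mathbf y^k=\mathbf x^k-\nabla f(\mathbf x^k)/L$. A slow variable $\mathbf v$ tracks this average. A fast dynamic average consensus variable $\mathbf p$, of the type in [10], tracks the average of $\mathbf v$ and is fed back into it:
$$\begin{aligned}\mathbf x^{k+1}&=(1-\beta)\tilde W\mathbf x^k+\beta\mathbf v^k,\\ \mathbf v^{k+1}&=(1-\varepsilon)\mathbf v^k+\varepsilon\big[(1-\beta)\tilde W\mathbf v^k+\beta\mathbf p^k\big]+\mathbf y^{k+1}-\mathbf y^k,\\ \mathbf p^{k+1}&=\tilde W\mathbf p^k+\mathbf v^{k+1}-\mathbf v^k,\end{aligned}\tag{4}$$
with $\mathbf x^0=0$ and $\mathbf v^0=\mathbf p^0=\mathbf y^0$. We call (4) *double tracking*. It is a linear method with $r=1$.

**Table I.** Optimal rounds per digit of linear methods at gap $\gamma$, subject to stability at gap $\delta$. Constants in $\Theta_\kappa$ may depend on $\kappa$.

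| Stability required for | Optimal cost | Attained by |
|---|---|---|
| convex $f_i$, given $\mu$ | $\Theta_\kappa\big((\delta\gamma)^{-1/2}\big)$ | UGT with (3) |
| convex $f_i$, every $\mu>0$ | $\Theta\big((\kappa^2/(\delta^2\gamma))^{1/3}\big)$ if $\kappa\le(\gamma/\delta)^2$ | double tracking |
| possibly nonconvex $f_i$, given $\mu$ | $\Theta_\kappa(\delta^{-1})$ | UGT with repeated gossip |

*Remark 1.* The model (1) excludes adaptive or time-varying parameters, and methods that use $W^\top$ or individual entries of $W$. Our lower bounds make no claim about such methods.

## III. Convergence Analysis

**Assumption 1.** Throughout, $0<\delta\le\gamma\le1/4$, $\kappa\ge2$, and $W$ is nonnegative and doubly stochastic.

We use three classes of problems, with $n$ and $m$ arbitrary.

- $\mathcal N_\mu$: each $f_i$ is $L$-smooth and $F$ is $\mu$-strongly convex. This is the setting of [1].
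- $\mathcal C_\mu$: the problems in $\mathcal N_\mu$ with every $f_i$ convex.
- $\mathcal C=\bigcup_{\mu'>0}\mathcal C_{\mu'}$.

A method is *$\delta$-safe* for a class if its iterates are bounded for each problem in the class and each $W$ of gap at least $\delta$. It has *time constant* $T>0$ on a set of instances if $\|\mathbf x^k-\mathbf x^*\|=O(e^{-rk/T})$ on each of them. The implied constant may depend on the instance, so $T$ measures the asymptotic cost in communication rounds.

The lower bounds measure speed only on the set $\mathcal B_\gamma$ of two-agent instances
$$f_i(x)=\tfrac h2x^2-a_ix,\quad h\in[\mu,L],\ a_i\in\mathbb R,\qquad W=\lambda I+(1-\lambda)J,\quad 0<\lambda\le1-\gamma.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that every linear method with time constant $T$ on $\mathcal B_\gamma$ satisfies the following.*

*(a) If it is $\delta$-safe for $\mathcal C_\mu$, then $T\ge c_0\min\{\sqrt{\kappa/(\delta\gamma)},\ 1/\delta\}\ge c_0/\sqrt{\delta\gamma}$.*

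*(b) If it is $\delta$-safe for $\mathcal C$, then $T\ge c_0\min\{(\kappa^2/(\delta^2\gamma))^{1/3},\ \sqrt\kappa/\delta\}$.*

*(c) If it is $\delta$-safe for $\mathcal N_\mu$, then $T\ge c_0\sqrt\kappa/\delta$.*

The next two theorems allow nonquadratic functions and nonnormal matrices. Let $c=1/200$.

**Theorem 2.** *Run CTA-UGT with the weights (3) and*
$$\beta=\sqrt{\delta\gamma},\qquad\alpha=\frac{c\beta}L,\qquad\varepsilon=\frac{c^2\delta}{\kappa\beta}.$$
*For every problem in $\mathcal C_\mu$, it converges to $\mathbf x^*$ if the gap is at least $\delta$. It has time constant $O(\kappa/\sqrt{\delta\gamma})$ on $\mathcal C_\mu$ if the gap is at least $\gamma$.*

**Theorem 3.** *Suppose $\kappa\le(\gamma/\delta)^2$, and run double tracking with*
$$\beta=c(\kappa\delta^2\gamma)^{1/3},\qquad\varepsilon=\frac{c^3\delta^2}{\beta^2}.$$
*For every problem in $\mathcal C$, it converges to $\mathbf x^*$ if the gap is at least $\delta$. It has time constant $O((\kappa^2/(\delta^2\gamma))^{1/3})$ on $\mathcal C_\mu$ if the gap is at least $\gamma$.*

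The proofs are in the appendix. These theorems give the first two rows of Table I, since the first term in Theorem 1(b) is the smaller one exactly when $\kappa\le(\gamma/\delta)^2$.

For the third row, take $\beta=0$ and $W_1=W_2=\tilde W^{\lceil2/\delta\rceil}$, so that $\|W_1-J\|\le1/e$. By [1, Theorem 1], CTA-UGT then converges linearly on $\mathcal N_\mu$, with $\alpha L$ and the rate per iteration depending only on $\kappa$. This matches the dependence on $\delta$ in Theorem 1(c).

## IV. An Illustrative Example

Fix $\kappa=2$ and $\gamma=1/4$, and let $\delta$ be small. The instances in $\mathcal B_\gamma$ are then well conditioned and well connected, and NIDS solves them in $O(1)$ rounds per digit.

If CTA-UGT with $W_1=W_2=W$ is certified for gap $\delta$ by [1, Theorem 1], then $2\alpha L<\delta^2$. For $h=\mu$, the error of the average iterate contracts by exactly $1-\alpha\mu$ per step, so the cost is $\Omega(\delta^{-2})$. Repeated gossip lowers the cost to order $\delta^{-1}$, which is optimal among linear methods under the assumptions of [1]. If only convex local functions must be tolerated, the optimal cost falls to order $\delta^{-2/3}$, or to order $\delta^{-1/2}$ when $\mu$ is known. It is unbounded as $\delta\to0$ in all three cases.

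## V. Conclusion

Linear methods that tolerate poorly connected digraphs must be slow on well-connected undirected graphs, even when every local function is convex. We found the sharp dependence on both gaps for three problem classes. For $\mathcal C$ the result assumes $\kappa\le(\gamma/\delta)^2$ and is also sharp in $\kappa$. For $\mathcal C_\mu$ and $\mathcal N_\mu$, our bounds leave the dependence on $\kappa$ open.

## Appendix

By scaling we take $L=1$ and $\mu=1/\kappa$.

### A. Lower bounds

Turning robust stability into a statement about functions that omit a ray is the gain-margin technique of Tannenbaum [11]; see [12] for a related use of interpolation in optimization. We apply it jointly in the time variable and the eigenvalue of $W$.

Write $\sigma=1-\delta=e^{-d}$ and $1-\gamma=e^{-g}$. Then $\delta\le d\le2\delta$, $\gamma\le g\le2\gamma$ and $d\le g$.

Call a formal series $V(w,\lambda)=1+\sum_{t\ge1}V_t(\lambda)w^t$ *admissible* if each $V_t$ is a real polynomial of degree at most $rt$. Products, reciprocals and square roots preserve admissibility. Hence the coefficients of
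$$\phi=\frac{\sqrt V-1}{\sqrt V+1}=\sum_{t\ge1}\phi_t(\lambda)w^t$$
obey the same degree bound.

Say that $V(\cdot,\lambda)$ is *slit* on an open disc centered at $0$ if it converges there and omits $(-\infty,0]$. Equivalently, $\phi(\cdot,\lambda)$ converges there and $|\phi|\le1$. The last inequality is automatically strict, because $\phi(0,\lambda)=0$. We use the coordinates
$$V\langle s,y\rangle=V(e^{-rs},\sigma e^{-y}),$$
in which $\lambda=1$ corresponds to $y=-d$.

We need the following form of Harnack's inequality. Let $\Phi$ be holomorphic on a product of two right half-planes, omit $(-\infty,0]$, and be real at real points. Then, for positive arguments and $q\ge1$,
$$\Phi(s,y)\le q^2\Phi(s',y')\quad\text{if }s/s',\ y/y'\in[1/q,q].\tag{5}$$
Indeed, write $s=s'q^{\nu_1}$ and $y=y'q^{\nu_2}$ with $|\nu_1|,|\nu_2|\le1$. The function $\operatorname{Re}\sqrt{\Phi(s'\zeta^{\nu_1},y'\zeta^{\nu_2})}$ is positive and harmonic for $\operatorname{Re}\zeta>0$, so its value at $q$ is at most $q$ times its value at $1$.

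**Lemma 1.** *Let $V$ be admissible and slit on the unit disc for every $|\lambda|<\sigma$. Then for all $q\ge1$,*
$$0<V\langle3d,-d\rangle\le9q^2\,V\langle3d/q,dq\rangle.$$

*Proof.* Cauchy's estimate and continuity give $|\phi_t(\lambda)|\le1$ and $|\phi(w,\lambda)|\le1$ for $|\lambda|\le\sigma$ and $|w|<1$. By the degree bound, $\zeta^{rt}\phi_t(\sigma/\zeta)$ is a polynomial in $\zeta$, and it is bounded by $1$ for $|\zeta|\le1$.

For $|w|<1$, the series $\sum_t\zeta^{rt}\phi_t(\sigma/\zeta)w^t$ therefore converges uniformly on $|\zeta|\le1$. It equals $\phi(w\zeta^r,\sigma/\zeta)$, so its modulus is at most $1$ on the circle, and hence in the disc. Thus $V(\cdot,\lambda)$ is slit on $|w|<(\sigma/|\lambda|)^r$ whenever $|\lambda|\ge\sigma$.

The coefficient bounds also give joint holomorphy. So $V\langle s,y\rangle$ is holomorphic and omits $(-\infty,0]$ on both
$$\{\operatorname{Re}s>2d,\ \operatorname{Re}y>-2d\}\quad\text{and}\quad\{\operatorname{Re}s>0,\ \operatorname{Re}y>0\}.$$
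On the first domain, after translation, (5) gives $V\langle3d,-d\rangle\le9V\langle3d,d\rangle$. On the second it gives $V\langle3d,d\rangle\le q^2V\langle3d/q,dq\rangle$. ∎

The next lemma is an extension argument of the kind used for separately analytic functions [13].

**Lemma 2.** *Let $V$ be as in Lemma 1. Suppose that for $0<\lambda\le1-\gamma$ it is slit on $|w|<e^{r/T}$ and $V(1,\lambda)=1$. Then $V\langle s,y\rangle\le4/3$ whenever $y>0$ and $0<s\le\min\{y/g,1\}/(11T)$.*

*Proof.* On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, put $\lambda(\zeta)=\sigma e^{-g\sin\zeta}$. Then $|\lambda(\zeta)|\le\sigma$. On the right edge, $\lambda(\zeta)\in(0,1-\gamma]$, so $|\phi_t(\lambda(\zeta))|\le e^{-rt/T}$ there. With $\nu=2r/(\pi T)$, the three-lines theorem gives
$$|\phi_t(\lambda(\zeta))|\le e^{-\nu t\operatorname{Re}\zeta}.$$

For $|w|<1$, the function $\phi(we^{\nu\zeta},\lambda(\zeta))$ is therefore bounded and continuous on the strip, and holomorphic inside. Its modulus is at most $1$ on both edges, hence throughout. Also, $\phi(1,\lambda(\zeta))$ is holomorphic inside, continuous up to the right edge, and zero on that edge. By reflection it vanishes identically.

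For $y\le g$ take $\zeta=\arcsin(y/g)\ge y/g$, and for $y>g$ use the hypothesis directly. In both cases $s\mapsto V\langle s,y\rangle$ is holomorphic and omits $(-\infty,0]$ on $\operatorname{Re}s>-s_0$, where $s_0=2\min\{y/g,1\}/(\pi T)$. It equals $1$ at $s=0$. Harnack's inequality yields
$$V\langle s,y\rangle\le(1+s/s_0)^2\le(1+\pi/22)^2<4/3.\qquad∎$$

For a linear method, define
$$K(w,\lambda)=\sum_{t\ge1}P_t(\lambda)w^t,\qquad U=1+K,\qquad G=\frac{1+K}{1+\mu K}=\frac{\kappa U}{U+\kappa-1}.$$
Both $U$ and $G$ are admissible. Suppose that $W\mathbf a=\lambda\mathbf a$ and $\nabla f(\xi\mathbf a)=(h\xi-1)\mathbf a$ for all scalars $\xi$. Then (1) gives $\mathbf x^k=\xi_k\mathbf a$, where
$$Y_h:=(1-w)\sum_k\xi_kw^k=\frac K{1+hK}.\tag{6}$$

**Lemma 3.** *Suppose the method has time constant $T$ on $\mathcal B_\gamma$. Then $G(\cdot,\lambda)$ is slit on $|w|<e^{r/T}$ for $\lambda\in(0,1-\gamma]\cup\{1\}$. Moreover, $G(1,\lambda)=1$ for $\lambda\in(0,1-\gamma]$, and $G(1,1)=\kappa$.*

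*Proof.* Use (6) with $\mathbf a=(1,-1)$, for which $\xi_k\to0$, or with $\mathbf a=(1,1)$, for which $\xi_k\to1/h$. For $h\in[\mu,1]$, the function $Y_h$ is holomorphic on the stated disc and $Y_h(1)=\lim\xi_k$. Hence $G=1+(1-\mu)Y_\mu$ is holomorphic and has the stated values.

For $\tau=(h-\mu)/(1-\mu)\in(0,1]$, the function $1-\tau+\tau G=(1+hK)/(1+\mu K)$ has the holomorphic reciprocal $1+(\mu-h)Y_h$. So $G$ omits $1-1/\tau$, and these values fill $(-\infty,0]$. ∎

Harnack's inequality on $\operatorname{Re}s>-1/T$ now gives $G\langle s,-d\rangle\ge\kappa/(1+sT)^2$ for $s>0$. Consequently, if $U(\cdot,1)$ is slit on a disc containing $e^{-rs}$, then
$$\kappa-1\le sT(2+sT)\,U\langle s,-d\rangle.\tag{7}$$

**Lemma 4.** *For every $|\lambda|<\sigma$, the following series are slit on the unit disc:*

*(a) $U(\cdot,\lambda)$, if the method is $\delta$-safe for $\mathcal C_\mu$;*

*(b) $U(\cdot,1)$ and $U(\cdot,\lambda)/U(\cdot,1)$, if it is $\delta$-safe for $\mathcal C$;*

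*(c) $2-U(\cdot,\lambda)$, if it is $\delta$-safe for $\mathcal N_\mu$.*

*Proof.* For large $N$, the point $\lambda/\sigma$ is a convex combination of powers of $\omega=e^{2\pi i/N}$. The same combination of cyclic shifts is a doubly stochastic matrix $C$ with eigenvector $(\omega^j)_{j=1}^N$ and eigenvalue $\lambda/\sigma$. We identify $\mathbb C$ with $\mathbb R^2$.

*(a) and (c).* Take $4N$ agents and $W=\sigma\operatorname{diag}(C,I_{3N})+\delta J$, whose gap is at least $\delta$. Let $f_j(x)=\frac h2|x|^2-\operatorname{Re}(\omega^{-j}x)$ for $j\le N$, and $f_j(x)=\frac12|x|^2$ otherwise. For $|h|\le1$, the curvature of $F$ is $(h+3)/4\ge\mu$. So the problem lies in $\mathcal N_\mu$, and in $\mathcal C_\mu$ if $h\ge0$.

Formula (6) applies with $\mathbf a=(\omega,\dots,\omega^N,0,\dots,0)$, and bounded iterates make $Y_h$ holomorphic on the unit disc. The case $h=0$ shows that $K$ is holomorphic. The identity $(1+hK)(1-hY_h)=1$ then shows that $K$ omits $-1/h$. Taking $h\in(0,1]$ gives (a), and taking $h\in[-1,0)$ gives (c).

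*(b).* First let every $f_j(x)=\frac h2x^2-x$ with $h\in(0,1]$. By (6), $K(\cdot,1)=Y_1/(1-Y_1)$ is meromorphic on the unit disc and omits $(-\infty,-1]$. Near a pole it would take all sufficiently large values, so it has no pole. Thus $U(\cdot,1)$ is slit.

Next fix $\tau>0$, and put
$$\eta=\frac{(1,\sqrt\tau)^\top}{\sqrt{1+\tau}},\qquad H=\eta\eta^\top,\qquad\Omega=\operatorname{diag}(1,\omega).$$
Take $N$ agents and $W=\sigma C+\delta J$. For $a\in\mathbb C^2$, define on $\mathbb C^2=\mathbb R^4$, with its real inner product,
$$f_j(x)=\tfrac12|\eta^\top\Omega^{-j}x|^2-\langle\Omega^ja,x\rangle.$$
These functions are convex and $1$-smooth. Their average Hessian is $\operatorname{diag}(1,\tau)/(1+\tau)$, so the problem lies in $\mathcal C$.

The iterates have the form $x_j^k=\Omega^j\xi_k$ with $\xi_k\in\mathbb C^2$, and $W$ acts on $\xi_k$ as $\operatorname{diag}(1,\lambda)$. Therefore $\Gamma(w)=\sum_k(H\xi_k-a)w^k$ satisfies
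$$\big[I+H\operatorname{diag}(K(w,1),K(w,\lambda))\big]\Gamma(w)=-\frac a{1-w}.$$
By safety, $\Gamma$ is holomorphic on the unit disc for every $a$. Hence the matrix in brackets is invertible there. Its determinant is $(U(w,1)+\tau U(w,\lambda))/(1+\tau)$. Since $\tau>0$ is arbitrary and $U(w,\lambda)\ne0$ by (a), the ratio is slit. ∎

**Proof of Theorem 1.** In all three cases the method is $\delta$-safe for $\mathcal C_\mu$, so $U$ satisfies the hypothesis of Lemma 1. So does $G$, because $U\mapsto\kappa U/(U+\kappa-1)$ maps $\mathbb C\setminus(-\infty,0]$ into itself. Put
$$q=\max\{1,\ \sqrt{33gT},\ 33dT\}.$$
Lemmas 2 and 3 give $G\langle3d/q,dq\rangle\le4/3$. Since $\kappa\ge2$, it follows that
$$U\langle3d/q,dq\rangle\le2.\tag{8}$$

*(a)* Lemma 1 and (8) give $U\langle3d,-d\rangle\le18q^2$. By (7),
$$\kappa-1\le54q^2dT(2+3dT).$$
If $dT>1$, the claim holds. Otherwise $(dT)^2\le gT$, so $q^2=O(\max\{1,gT\})$ and $\kappa=O(\max\{\delta T,\delta\gamma T^2\})$. Either alternative gives $T=\Omega(\sqrt{\kappa/(\delta\gamma)})$.

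*(b)* Apply Lemma 1 to $V(w,\lambda)=U(w,\lambda)/U(w,1)$, for which $V\langle3d,-d\rangle=1$. Together with (8), this gives $U\langle3d/q,-d\rangle\le18q^2$. Now use (7) with $s=3d/q\le1/(11T)$ to obtain $\kappa-1\le162\,q\,dT$. Thus
$$\kappa=O\big(\max\{\delta T,\ \delta\sqrt\gamma\,T^{3/2},\ \delta^2T^2\}\big),$$
which is the claim.

*(c)* Lemma 1, applied to $U$ and to $2-U$, gives $0<U\langle3d,-d\rangle<2$. By (7), $(1+3dT)^2\ge(\kappa+1)/2$, so $T=\Omega(\sqrt\kappa/\delta)$. ∎

### B. Upper bounds

Transfer functions are now written in $z=1/w$, and the auxiliary symbols of Part A are reused. Put
$$s=z-1,\quad\theta=\frac{1-\lambda}2,\quad b=\varepsilon\beta,\quad M=\beta+(1-\beta)\theta,\quad E=s+\theta,\quad B=s+\varepsilon M.$$
In both theorems, $\beta\le1/4$ and $\varepsilon\le1/4$.

**Lemma 5.** *Let $0<\chi<1$, $|\lambda|\le1-\chi$ and $|z|\ge1-\varepsilon\chi/12$. Then*
$$|E|\ge\frac\chi4,\qquad|s+M|\ge\beta+\frac\chi4,\qquad|B|\ge\varepsilon\Big(\beta+\frac\chi4\Big),\qquad|s|\le\frac{16}\chi|EB|.$$

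*Proof.* We have $|1-\theta|\le1-\chi/2$. Hence $|1-M|=(1-\beta)|1-\theta|\le1-\beta-\chi/3$ and $|1-\varepsilon M|\le1-\varepsilon(\beta+\chi/3)$. The first three bounds follow from the triangle inequality. For the last, divide the identity $(1-\varepsilon)s=B-\varepsilon E-b(1-\theta)$ by $EB$. Each of the three resulting terms has modulus at most $4/\chi$. ∎

**Lemma 6.** *Let $W$ have gap at least $\chi$, and let $0<\varrho\le1$. Suppose a real rational function $R(z,\lambda)$ is holomorphic near the set $\{\varrho\le|z|\le\infty,\ |\lambda|\le1-\chi\}$ and satisfies $|R|\le\rho$ on it. Then for every $N$ and every sequence with $J\mathbf y^k=0$, the causal filter $R(z,W)$ satisfies*
$$\sum_{k=0}^N\varrho^{-2k}\|(R\mathbf y)^k\|^2\le\rho^2\sum_{k=0}^N\varrho^{-2k}\|\mathbf y^k\|^2.$$
*If also $R(1,\lambda)\equiv0$ and $\mathbf y^k$ is constant, the left side is bounded in $N$.*

*Proof.* Von Neumann's inequality [14] states that $\|\varphi(A)\|\le\max_{|\lambda|\le1}|\varphi(\lambda)|$ when $\|A\|\le1$ and $\varphi$ is holomorphic near the closed unit disc. Applied to $W/(1-\chi)$ on $\ker J$, it gives $\|R(z,W)\|\le\rho$ on that subspace. Parseval's identity on $|z|=\varrho$ and causality give the first claim. The second holds because $zR/(z-1)$ is holomorphic near $|z|\ge\varrho$. ∎

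Let $\mathbf e^k=\mathbf x^k-\mathbf x^*$ and $\mathbf u^k=\nabla f(\mathbf x^k)-\nabla f(\mathbf x^*)$. By induction, $\bar{\mathbf g}^k=\alpha\bar{\mathbf u}^k$ in (2), and $\bar{\mathbf p}^k=\bar{\mathbf v}^k=\bar{\mathbf y}^k$ in (4). With $\alpha:=\beta$ for (4), both methods therefore satisfy
$$\bar{\mathbf e}^{k+1}=\bar{\mathbf e}^k-\alpha\bar{\mathbf u}^k,\qquad\alpha\le1/4.\tag{9}$$

Let $D(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle$. For convex $1$-smooth $f$, we have the standard bounds
$$\tfrac12\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2\le D(\mathbf x,\mathbf y)\le\tfrac12\|\mathbf x-\mathbf y\|^2.\tag{10}$$
Below, sums without limits run over $0\le k\le N$, and $C_0$ denotes finite quantities independent of $N$.

**Lemma 7.** *The following hold for both methods.*

*(a) For a problem in $\mathcal C$, if $\sum_{k\ge0}\|\hat{\mathbf e}^k\|^2<\infty$, then $\mathbf x^k\to\mathbf x^*$.*

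*(b) Let $\varrho=1-\min\{\varepsilon\gamma/12,\alpha\mu/4\}$. Suppose the transfer function $K$ vanishes at $z=1$ and satisfies the hypothesis of Lemma 6 with $\chi=\gamma$ and $\rho=1/2$. Then $\|\mathbf e^k\|=O(\varrho^k)$ for every problem in $\mathcal C_\mu$ and every $W$ of gap at least $\gamma$.*

*Proof.* Consider a problem in $\mathcal C_{\mu'}$. The identity
$$\langle\bar{\mathbf e},\mathbf u\rangle=D(\bar{\mathbf x},\mathbf x^*)+D(\mathbf x^*,\mathbf x)-D(\bar{\mathbf x},\mathbf x),$$
together with (9) and (10), gives
$$\|\bar{\mathbf e}^{k+1}\|^2\le(1-\alpha\mu')\|\bar{\mathbf e}^k\|^2-\tfrac34\alpha\|\mathbf u^k\|^2+\alpha\|\hat{\mathbf e}^k\|^2.\tag{11}$$
This proves (a).

For (b), we have $\hat{\mathbf e}=-K(\hat{\mathbf u}+\nabla f(\mathbf x^*))$, so Lemma 6 yields
$$\sum\varrho^{-2k}\|\hat{\mathbf e}^k\|^2\le\tfrac12\sum\varrho^{-2k}\|\mathbf u^k\|^2+C_0.$$
Multiply (11) by $\varrho^{-2k}$, sum, and use $\varrho^2-1+\alpha\mu\ge\alpha\mu/2$. This gives
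$$\sum\varrho^{-2k}\big(\tfrac\mu2\|\bar{\mathbf e}^k\|^2+\tfrac14\|\mathbf u^k\|^2\big)\le C_0.$$
The two displays together bound $\sum\varrho^{-2k}\|\mathbf e^k\|^2$. ∎

**Proof of Theorem 2.** Here $\delta\le\beta\le\gamma$ and $b=c^2\delta/\kappa\le\delta/32$. Transforming (2) gives $K=\alpha s/Q$, where
$$Q=(s+\theta)(s+\varepsilon\theta)+b\theta(1-\theta)=EB-b(1-\theta)s.$$
On the region of Lemma 5, with $\chi\in\{\delta,\gamma\}$, it follows that $|Q|\ge|EB|/2$. For $\chi=\gamma$ we obtain $|K|\le32\alpha/\gamma<1/2$. Lemma 7(b) applies with $1-\varrho=c^2\beta/(12\kappa)$, which proves the stated time constant.

Now let the gap be at least $\delta$. We prove convergence in three steps, using a Zames–Falb multiplier [15].

*Step 1: a frequency inequality.* Let $|z|\ge1$ and $|\lambda|\le1-\delta$, and put
$$R=\frac{s+b}Q,\qquad A=\theta+\frac{s^2}{s+b}=E-\frac{bs}{s+b}.$$
Since $|s+b|\ge b$, we have $|A-E|\le2b\le\delta/16$, and so $|E|\le2|A|$. The bounds on $\lambda$ and $z$ give
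$$\operatorname{Re}\theta\ge|\theta|^2+\delta/4,\qquad\operatorname{Re}s\ge-|s|^2/2\ge-|E|^2-|\theta|^2.$$
Therefore $\operatorname{Re}A\ge\delta/8-4|A|^2$. We also have
$$|E|\ge\tfrac12(1-|1-\theta|^2)\ge\tfrac12|\theta|^2+\tfrac\delta4\ge\beta|\theta|,\qquad|\theta|\le|E|+|s|\le\frac{2|EB|}b\le\frac{4|Q|}b.$$
From the identity $Q-(s+b)A=\varepsilon\theta(E-\beta\theta)$, it follows that
$$\Big|R-\frac1A\Big|\le\frac{2\varepsilon|\theta||E|}{|A||Q|}\le\frac{16}\beta.$$
In particular $|A|^{-2}\ge|R|^2/2-256/\beta^2$. Using $\delta\le\beta\le1/4$, we obtain
$$\operatorname{Re}R\ge\frac\delta{8|A|^2}-4-\frac{16}\beta\ge\frac\delta{16}|R|^2-\frac{50}\beta.$$
This is equivalent to $|R-8/\delta|^2\le64/\delta^2+800/(\delta\beta)$. Lemma 6 with $\varrho=1$, applied to $R-8/\delta$, therefore gives
$$\sum\langle\mathbf y^k,(R\mathbf y)^k\rangle\ge\frac\delta{16}\sum\|(R\mathbf y)^k\|^2-\frac{50}\beta\sum\|\mathbf y^k\|^2\tag{12}$$
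for every sequence in $\ker J$.

*Step 2: convexity.* Fix $N$. In the following definitions, replace $\mathbf x^k$ by $\mathbf x^*$ for $k\notin[0,N]$. Let $\pi_j=b(1-b)^{j-1}$ for $j\ge1$, so that $\sum_j\pi_j=1$, and put
$$\boldsymbol\psi^k=\mathbf u^k-\sum_{j\ge1}\pi_j\mathbf u^{k-j},\qquad\mathbf q^k=\bar{\mathbf e}^k-\sum_{j\ge1}\pi_j\bar{\mathbf e}^{k-j},\qquad\mathcal X=\sum\|\hat{\mathbf e}^k\|^2,$$
$$\mathcal D=\sum_{k\in\mathbb Z}\sum_{j\ge1}\pi_jD(\mathbf x^k,\mathbf x^{k-j}),\qquad\mathcal Y=\sum_{k\in\mathbb Z}\sum_{j\ge1}\pi_j\|\bar{\mathbf e}^k-\bar{\mathbf e}^{k-j}\|^2.$$
We have $\langle\mathbf e^k,\mathbf u^k-\mathbf u^i\rangle=D(\mathbf x^k,\mathbf x^i)+D(\mathbf x^*,\mathbf x^k)-D(\mathbf x^*,\mathbf x^i)$. For $i=k-j$, the last two terms cancel on summing over $k\in\mathbb Z$. Combining this with (10) and Jensen's inequality gives
$$\sum\langle\mathbf e^k,\boldsymbol\psi^k\rangle=\mathcal D,\qquad\sum\|\boldsymbol\psi^k\|^2\le2\mathcal D.\tag{13}$$
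In the same way, $\sum\langle\bar{\mathbf e}^k,\mathbf q^k\rangle=\mathcal Y/2$ and $\sum\|\mathbf q^k\|^2\le\mathcal Y$.

For any $\mathbf y$, the function $D(\cdot,\mathbf y)$ is nonnegative and $1$-smooth, and it is $\mu$-strongly convex on the range of $J$. The midpoint inequality and (10) give
$$\tfrac\mu4\|\bar{\mathbf x}-\bar{\mathbf y}\|^2\le D(\bar{\mathbf x},\mathbf y)+D(\bar{\mathbf y},\mathbf y)\le2D(\mathbf x,\mathbf y)+\|\hat{\mathbf x}\|^2+\tfrac12\|\hat{\mathbf y}\|^2.$$
Hence
$$b\mathcal Y\le c^2\delta(8\mathcal D+6\mathcal X).\tag{14}$$

*Step 3: the dynamics.* For $0\le k\le N$, (9) and summation by parts give
$$\alpha\bar{\boldsymbol\psi}^k=\alpha\bar{\mathbf u}^k+b\mathbf q^k-\pi_{k+1}\bar{\mathbf e}^0.\tag{15}$$
Pair this with $\bar{\mathbf e}^k$ and sum. By (9), (13) and (15), the first term on the right contributes at most
$$\tfrac12\|\bar{\mathbf e}^0\|^2+\tfrac12\sum\|\alpha\bar{\mathbf u}^k\|^2\le C_0+3\alpha^2\mathcal D+\tfrac32b^2\mathcal Y.$$
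The second contributes $b\mathcal Y/2$. The terms with $j=k+1$ in $\mathcal Y$ show that the third contributes at most $\|\bar{\mathbf e}^0\|\sqrt{\mathcal Y}\le C_0+b\mathcal Y/4$. Thus
$$\alpha\sum\langle\bar{\mathbf e}^k,\bar{\boldsymbol\psi}^k\rangle\le C_0+3\alpha^2\mathcal D+b\mathcal Y.\tag{16}$$

The map $\mathbf u\mapsto\boldsymbol\psi$ has transfer function $s/(s+b)$. So on $[0,N]$, the sequence $\hat{\mathbf e}$ equals $-\alpha R\hat{\boldsymbol\psi}$ plus the response to the constant input $\nabla f(\mathbf x^*)$, which is square summable by Lemma 6. By (12), (13) and Young's inequality,
$$\alpha\sum\langle\hat{\mathbf e}^k,\hat{\boldsymbol\psi}^k\rangle\le C_0-\frac\delta{32}\mathcal X+101c\alpha\mathcal D.\tag{17}$$
Add (16) and (17), and use (13), (14) and $c\delta\le\alpha\le c$. The result is
$$\alpha\mathcal D+\frac\delta{32}\mathcal X\le C_0+112c\alpha\mathcal D+6c^2\delta\mathcal X.$$
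Since $c=1/200$, the sum $\mathcal X$ is bounded uniformly in $N$. Lemma 7(a) completes the proof. ∎

**Proof of Theorem 3.** Here $c\delta\le\beta\le c\gamma$ and $\varepsilon\le c$. The transformed equations (4) are
$$(s+M)\mathbf x=\beta\mathbf v,\qquad B\mathbf v=b\mathbf p+s\mathbf y,\qquad E\mathbf p=s\mathbf v.$$
Hence $\mathbf x=S\mathbf y$ and $K=S/(1-S)$, where
$$S=\frac{S_0}{1-\xi},\qquad\xi=\frac{bs}{EB},\qquad S_0=\frac{\beta s}{(s+M)B}=\frac1{1-\varepsilon}\Big(\frac\beta{s+M}-\frac bB\Big).$$
On the region of Lemma 5, with $\chi\in\{\delta,\gamma\}$, we have
$$|S_0|\le\min\{3,\ 11\beta/\chi\},\qquad|\xi|\le16c^3\delta/\beta\le1/2.$$
For $\chi=\gamma$ this gives $|S|\le22c<1/3$, so $|K|\le1/2$. Since $\varepsilon\gamma=\beta/\kappa$, Lemma 7(b) applies with $1-\varrho=\beta/(12\kappa)$, which proves the stated time constant.

Now consider any problem in $\mathcal C$ and any gap at least $\delta$. Let $|z|\ge1$ and $|\lambda|\le1-\delta$, and put $\Delta=c\delta/(2\beta)$. Then
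$$\Big|\frac\beta{s+M}\Big|\le1-\frac\delta{4\beta+\delta}\le1-\Delta.$$
The disc $\{\zeta:\operatorname{Re}\zeta\ge|\zeta|^2\}$ contains $0$, $1$ and $\theta$, so it contains $\varepsilon M$. Therefore $\operatorname{Re}B\ge|\varepsilon M|^2-|s|^2/2\ge-|B|^2$, that is, $\operatorname{Re}(1/B)\ge-1$. Using $b\le\varepsilon\le2c\Delta$ and $|\xi|\le32c^2\Delta$, we find
$$\operatorname{Re}S\le1-\Delta+b+3\varepsilon+6|\xi|\le1-\Delta/2.$$

Since $S$ is bounded, $|S+\rho|\le\rho+1-\Delta/4$ for a sufficiently large constant $\rho$. Put $\mathbf h^k=\mathbf e^k-\mathbf u^k$. Lemma 6 and the Cauchy–Schwarz inequality give
$$\sum\langle\hat{\mathbf h}^k,(S\hat{\mathbf h})^k\rangle\le(1-\Delta/4)\sum\|\hat{\mathbf h}^k\|^2.$$
The sequence $\mathbf h$ differs from $\mathbf y$ by a constant, and $S(1,\lambda)=0$. Hence $\hat{\mathbf e}-S\hat{\mathbf h}$ is square summable.

By (10), $\langle\mathbf h^k,\mathbf u^k\rangle\ge0$. By (9), $2\alpha\langle\bar{\mathbf h}^k,\bar{\mathbf u}^k\rangle\le\|\bar{\mathbf e}^k\|^2-\|\bar{\mathbf e}^{k+1}\|^2$. Since $\hat{\mathbf u}=\hat{\mathbf e}-\hat{\mathbf h}$, these facts combine to give
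$$0\le\sum\langle\mathbf h^k,\mathbf u^k\rangle\le\frac{\|\bar{\mathbf e}^0\|^2}{2\alpha}-\frac\Delta4\sum\|\hat{\mathbf h}^k\|^2+C_0\Big(\sum\|\hat{\mathbf h}^k\|^2\Big)^{1/2}.$$
Thus $\hat{\mathbf h}$ is square summable, and by Lemma 6 so is $\hat{\mathbf e}$. Lemma 7(a) completes the proof. ∎
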